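# Chain-of-Thought Gradient Descent on Stable Smooth Networks at Subpolynomial Cost in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Chain-of-Thought (CoT) can simulate stochastic gradient descent (SGD) on a stable, smooth deep network without visiting every layer at every step. Chen et al. (2026) generate $2N$ blocks per step for an $N$-layer network. We consider width-$d$ networks with tanh-like activations, on runs where products of consecutive weights and Jacobians stay bounded and where activations and labels have norm $O(N^{-1/2})$. At per-step error $\varepsilon$, one constant-size attention layer with real-valued tokens achieves amortized cost $\exp(O(\sqrt{\log d\,\log(N/\varepsilon)}))$ per step, whenever this bound is at most $N$. There is also a one-time cost $N$ times as large. For $d=N^{o(1)}$ and inverse-polynomial error, $L$ steps therefore cost $(N+L)N^{o(1)}$ instead of order $NL$. The exponent is optimal up to a constant factor among online simulators with data-independent masks, for $d\ge7$, $L\ge N$, $\varepsilon\le(NL)^{-2}$ and learning rates in $[1/d,1]$. For ReLU, such simulators need linear cost per step at polynomially small error.

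## 1 Introduction

We determine how much of its trace a CoT transformer must read to carry out one SGD step on a stable, smooth, narrow network. At inverse-polynomial error, the answer is smaller than every power of the depth and larger than every power of its logarithm.

In-context gradient descent (ICGD) asks a frozen transformer to train a model described in its prompt (von Oswald et al., 2023; Bai et al., 2023). For an $N$-layer network, Wu et al. (2025) carry all $N$ weight matrices through every stage of backpropagation. Chen et al. (2026) write the matrices into a CoT trace and use a dynamic mask to retrieve two blocks at a time. This saves a factor of order $N$ and leaves one forward and one backward sweep per SGD step.

Those sweeps look unavoidable, since every step changes every layer. A mask, however, can leave a layer unread for many steps. We replace a group of layers by a short summary that predicts how the group will respond to its next several updates. We also compress those updates into one short record, and apply it later. Doing both at every scale removes almost all of the remaining factor $N$.

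The summaries cannot be much shorter. A run of $2k+1$ SGD steps can address any one of $(d-5)^k$ parameters hidden in the network, and a simulator must be ready to report each of them.

**Contributions.**

- **Subpolynomial Cost in Depth.** On stable runs with tanh-like activations, the amortized cost per step is $\exp(O(\sqrt{\log d\,\log(N/\varepsilon)}))$, whenever this is at most $N$ (Theorem 3.1). The learning rate may be constant and the number of steps is arbitrary. The construction is an arithmetic program, so the same bound holds for ordinary operation counts.
- **A Matching Lower Bound.** Online simulators with data-independent masks need the same exponent up to a constant factor, for $d\ge7$, $L\ge N$, $\varepsilon\le(NL)^{-2}$ and learning rates in $[1/d,1]$ (Corollary 4.1). The bound allows any continuous next-token map, and it holds even for deep linear networks.
- **Where Sweeping Is Necessary.** At fixed width in that setting, nearly linear cost returns once $\varepsilon\le\exp(-C\log^2N)$. For ReLU, linear cost is necessary already at polynomially small error (Proposition 4.1).

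**Related Work and Organization.** Section 2 defines the model. Section 3 gives the construction and Section 4 the lower bounds. Appendix A collects auxiliary lemmas, Appendix B discusses earlier work, and Appendix C contains the proofs.

## 2 Preliminaries and Problem Setup

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|W\|_{\max}=\max_i\|W_i\|$. The *consecutive products* of $P_1,\dots,P_m$ are the matrices $P_b\cdots P_{a+1}$ with $0\le a<b\le m$.

**$N$-Layer Neural Network Gradient Descent.** We use the architecture of Chen et al. (2026, Definition 2.2), with loss $\frac12|o_N-y|^2$ and learning rate $\eta\in(0,1]$. For $W_1,\dots,W_N\in\mathbb R^{d\times d}$, set

$$o_0=x,\qquad o_i=\sigma(W_io_{i-1}),\qquad F(W;x)=o_N,\qquad J_i(o)=\operatorname{diag}(\sigma'(W_io))W_i .$$

The backward vectors are $q_N=\eta(o_N-y)$ and $q_{i-1}=J_i(o_{i-1})^\top q_i$. One *round* of SGD is the map

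$$U(W;x,y)_i=W_i-\big(\sigma'(W_io_{i-1})\odot q_i\big)o_{i-1}^\top .$$

**Definition 2.1** (Admissible Activation). A differentiable $\sigma:\mathbb R\to\mathbb R$ is *admissible* if it extends holomorphically to a neighborhood of the closed unit disc, $\sigma(0)=0$, and $|\sigma'(z)-1|\le3|z|^2$ on that disc.

Examples are $\tanh$, $\sin$ and the identity.

**Definition 2.2** (Stability). A triple $(W,x,y)$ is *$M$-stable* if the consecutive products of the $W_i$ and of the $J_i(o_{i-1})$ have norm at most $M$, and $y,o_0,\dots,o_N$ have norm at most $M/\sqrt N$.

**Remark 2.1.** Small activations and bounded Jacobians are the regime of dynamical isometry, in which very deep tanh networks train well (Pennington et al., 2017). At scale $N^{-1/2}$, each tanh layer has relative nonlinearity of order $1/N$, so the whole network has nonlinearity of order one. A single round with constant $\eta$ can change the output by a constant fraction. Definition 2.2 does not require the weights to stay near their initial values.

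**Masked Chain-of-Thought.** As in Chen et al. (2026), tokens are real vectors, and the mask varies with position but not with the data.

**Definition 2.3** (Online Simulator). The input consists of weights $W^0$ and samples $(x_l,y_l)_{l\le L}$, with entries in $[-M,M]$. Each prompt token holds constants, entries of $W^0$, or entries of one sample. The $t$-th generated token is a continuous function of the tokens at a set $\mathcal M(t)$ of earlier positions. These functions and sets are fixed in advance.

Generation has phases $0,1,\dots,L+1$. Sample $l$ is not read before phase $l$. Designated tokens of phase $l\in[L]$ hold a prediction $\widehat y_l$, and designated tokens of phase $L+1$ hold weights $W^{\rm out}$. The *cost* of a phase is the number of real coordinates read, summed over its steps.

The construction of Chen et al. is online in this sense. At fixed width it costs $\Theta(N)$ per round. Their Proposition 4.4 first bounds the error of one round and then accumulates it. We use the first step as our accuracy requirement.

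**Definition 2.4** (Faithful Simulation). A simulator is *$(M,\varepsilon)$-faithful* if every input admits weights $\widehat W^0=W^0,\widehat W^1,\dots,\widehat W^L$ with the following property. Whenever $(\widehat W^{t-1},x_t,y_t)$ is $M$-stable for all $t\le l$,

$$|\widehat y_l-F(\widehat W^{l-1};x_l)|\le\varepsilon,\qquad \|\widehat W^l-U(\widehat W^{l-1};x_l,y_l)\|_{\max}\le\varepsilon,$$

and, if $l=L$, also $\|W^{\rm out}-\widehat W^L\|_{\max}\le\varepsilon$.

The intermediate weights need not appear in the trace. Writing them out would take $Nd^2$ entries per round.

## 3 CoT Simulates Stable Networks at Subpolynomial Cost

Define

$$\Gamma:=\exp\sqrt{\log(dM)\,\log(N/\varepsilon)} .$$

**Theorem 3.1** (ICGD at Subpolynomial Cost). *There is an absolute constant $C$ with the following property. Let $\sigma$ be admissible, $\eta\in(0,1]$, $\varepsilon\in(0,1)$, and $M\ge2$ an integer. Suppose $\Gamma^C\le N$. For every $L$ there is an $(M,\varepsilon)$-faithful online simulator such that:*

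1. *for every $l\le L$, phases $1,\dots,l$ together cost at most $l\,\Gamma^C$;*
2. *phases $0$ and $L+1$ each cost at most $N\Gamma^C$;*
3. *all tokens lie in $\mathbb R^2$, and each is generated from two retrieved tokens by the same constant-size, one-head softmax attention layer with affine embeddings and a skip connection.*

*Proof Sketch.* In one round, a segment of $s$ layers interacts with the rest of the network through two vectors: its input $o$ and its incoming backward vector $q$. The round changes the segment's function by a relative amount of order $s/N$. Over far fewer than $N/s$ rounds, the segment's response is therefore a rapidly converging power series in these vectors.

We keep the terms of degree at most $n$. There are $(O(d))^n$ distinct coefficients, however many rounds are involved. We arrange the segments in a tree and refresh each just often enough to make the truncation error about $\Lambda^{-n}$. Short segments are numerous but are refreshed rarely, so every level has the same amortized cost. Balancing $\Lambda$ against $(O(d))^n$ gives $\Gamma$. Appendix C.1 has the full proof. $\square$

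The Lipschitz assumption of Chen et al. turns this into an error bound of the same form as theirs.

**Corollary 3.1** (Error of the Final Weights). *In Theorem 3.1, let $W^l$ be the exact SGD iterates. Suppose every $(W^{l-1},x_l,y_l)$ is $M/2$-stable, and $U(\cdot;x_l,y_l)$ is $K$-Lipschitz in $\|\cdot\|_{\max}$ within distance $N^{-3}$ of $W^{l-1}$. If $\varepsilon\sum_{t=0}^{L-1}K^t\le N^{-3}$, then*

$$\|W^{\rm out}-W^L\|_{\max}\le\varepsilon+\varepsilon\sum_{t=0}^{L-1}K^t .$$

*Proof.* See Appendix C.2. $\square$

**Remark 3.1.** Stability is a hypothesis on the run. By Lemma A.5 it holds automatically, with $M=8$, if the initial layers are orthogonal, the samples have norm at most $c_0/\sqrt N$, $\eta L\le1$, and $NL\varepsilon\le c_0$. Here $c_0$ is an absolute constant.

## 4 Lower Bounds for CoT Gradient Descent

### 4.1 Smooth Networks

**Theorem 4.1** (A Few Rounds Address Exponentially Many Parameters). *There is an absolute constant $C'\ge1$ with the following property. Let $\sigma$ be admissible, $d\ge7$, $M\ge8$ and $\eta\in[1/d,1]$. Suppose that an integer $k\ge1$ satisfies*

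$$(k+3)(d-5)^k\le N,\qquad \varepsilon\le\min\{(NL)^{-2},\,d^{-C'k^2}\}.$$

*In every $(M,\varepsilon)$-faithful online simulator, any $2k+1$ consecutive phases among $1,\dots,L$ together cost at least $(d-5)^k$.*

*Proof Sketch.* We build one combination lock for each key in $[d-5]^k$ and hide a parameter in it. Two SGD rounds move the parameter through one stage of the lock. To leading order, it continues only if the next input matches the next letter of the key. After $k$ stages it reaches the prediction.

The mask does not know which key will be entered. If the $2k+1$ phases read fewer numbers than there are locks, the Borsuk–Ulam theorem gives two parameter settings that they cannot distinguish. Appendix C.3 has the full proof. $\square$

**Corollary 4.1** (Optimal Cost per Round). *Let $\sigma$ be admissible, $d\ge7$, $M=8$, $\eta\in[1/d,1]$, $L\ge N$ and $\varepsilon\le(NL)^{-2}$. Let $\mathrm{Cost}$ be the least total cost of a faithful online simulator, divided by $L$. For a sufficiently large absolute constant $C$:*

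1. *if $\Gamma^C\le N$, then $\mathrm{Cost}=\exp\big(\Theta(\sqrt{\log d\,\log(1/\varepsilon)})\big)$;*
2. *if $N\ge4d$ and $\varepsilon\le\exp(-C\log^2N)$, then $\mathrm{Cost}=\Omega\big(N/(d\log^2N)\big)$.*

*Proof.* See Appendix C.4. $\square$

### 4.2 ReLU Networks

The proofs of Chen et al. treat ReLU, which is not admissible. Theorem 3.1 cannot be extended to it.

**Proposition 4.1** (ReLU Needs Linear Cost). *Let $\sigma=\mathrm{ReLU}$ with $\sigma'(0)=0$. Let $d\ge4$, $M\ge8$, $N\ge2$ and $\varepsilon\le1/(400N^3L)$. In every $(M,\varepsilon)$-faithful online simulator, each of the phases $1,\dots,L$ costs at least $N-1$.*

*Proof.* See Appendix C.5. $\square$

## 5 Discussion and Conclusion

Dynamic masking can save more than the factor identified by Chen et al. (2026). On stable smooth networks of width $N^{o(1)}$, at inverse-polynomial error and over at least $N$ rounds, it saves a further factor $N^{1-o(1)}$. In the range of Corollary 4.1, the remaining cost is optimal up to a constant in its exponent. For ReLU, their linear dependence on depth is optimal for online simulation at polynomially small error.

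**Limitations and Future Work.** The constants in Theorem 3.1 are large, and we claim no speedup at practical depths. The cost is amortized, so some rounds are expensive. Like Chen et al., we use exact real tokens and do not charge for computing the mask. Our mask is more complicated than theirs, and we do not bound the magnitude of the attention weights. The lower bounds do not cover data-dependent masks or simulators that read future samples. Both cases remain open here.

## Impact Statement

This is a complexity-theoretic study, and we see no direct societal risk in it.

# Appendix

## A Supplementary Theoretical Backgrounds

Let $\sigma_n$ be the degree-$n$ Taylor polynomial of an admissible $\sigma$. Cauchy's estimates give, for $|z|\le1/2$,

$$|\sigma_n'(z)-1|\le6|z|^2,\qquad|\sigma_n'(z)-\sigma'(z)|\le6|z|^n,\qquad|\sigma''(z)|\le6. \tag{1}$$

**Lemma A.1** (Perturbed Products). *Suppose the consecutive products of $P_1,\dots,P_m$ have norm at most $M$, where $M\ge1$, and $s=\sum_j\|\Delta_j\|\le1/(2M)$. Then the consecutive products of the $P_j+\Delta_j$ have norm at most $2M$, and differ from the original products by at most $2M^2s$.*

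*Proof.* Expand a product. The terms with $i$ factors $\Delta_j$ have total norm at most $M^{i+1}s^i$. Sum over $i\ge1$. $\square$

**Lemma A.2** (Taylor Tails). *Let $g$ be holomorphic with norm at most $G$ on $|\zeta|\le R$, where $R\ge2$. Then its Taylor terms of degree at least $j$ contribute at most $2GR^{-j}$ at $\zeta=1$.*

*Proof.* The coefficient of degree $i$ has norm at most $GR^{-i}$. $\square$

**Lemma A.3** (Two Constants). *Let $g$ be holomorphic with $|g|\le1$ on the unit disc, and let $|g|\le\beta\le1$ on $(-1,1)$. Then its $j$-th Taylor coefficient has modulus at most $2^j\beta^{1/3}$.*

*Proof.* In either half-disc, the diameter has harmonic measure $\omega(z)=1-\frac2\pi\big|\arg\frac{1+z}{1-z}\big|$. This exceeds $1/3$ for $|z|\le1/2$. The two-constants theorem (Ransford, 1995) gives $|g(z)|\le\beta^{\omega(z)}$. Apply Cauchy's estimate on $|z|=1/2$. $\square$

**Lemma A.4** (Borsuk–Ulam). *A continuous map from $\{\xi\in\mathbb R^m:\|\xi\|_\infty=\nu\}$ to $\mathbb R^{m-1}$ takes equal values at some pair $\pm\xi$.*

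**Lemma A.5** (Small Total Movement). *Let $\sigma$ be admissible, let $c_0=2^{-15}$, and let the consecutive products of $W^*$ have norm at most $4$. Consider a complex run $W^t=U(W^{t-1};x_t,y_t)+\Delta^t$ with $|x_t|,|y_t|\le\gamma_t/\sqrt N$. Suppose*

$$\sum_i\|W_i^0-W_i^*\|+\sum_{t,i}\|\Delta_i^t\|\le c_0,\qquad\gamma_t\le c_0,\qquad\eta\sum_t\gamma_t^2\le c_0 .$$

*In every round, the pre-activations have norm at most $1/2$, the consecutive products of weights and of Jacobians have norm at most $8$, and $|o_i|\le8|x_t|$. In particular, a real run is $8$-stable.*

*Proof.* We maintain $\sum_i\|W_i^t-W_i^*\|\le1/16$, which gives $\|W_i^t\|\le5$.

Within a round, induct on the layer. If $|o_{j-1}|\le8|x_t|$, then $|W_jo_{j-1}|\le40\gamma_t/\sqrt N$. Since $|\sigma(z)-z|\le|z|^3$, we can write $o_j=D_jW_jo_{j-1}$ with $D_j$ diagonal, so that both $D_jW_j$ and $J_j$ lie within $24000\gamma_t^2/N$ of $W_j$. These errors sum to less than $1/16$. Lemma A.1 bounds the products by $8$, and hence $|o_j|\le8|x_t|$.

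It follows that $|q_i|\le72\eta\gamma_t/\sqrt N$. The gradient step moves the layers by a total of at most $1152\eta\gamma_t^2$. The invariant persists because $1153c_0<1/16$. $\square$

## B Related Work

**In-Context Gradient Descent and Chain-of-Thought.** The closest work is Chen et al. (2026), whose masked CoT model and per-round error analysis we adopt. General CoT simulations of circuits and programs (Li et al., 2024; Li et al., 2026) inherit the cost of the simulated algorithm, which for backpropagation is linear in $N$. Evaluating one gate per token comes from that line of work. Obtaining products by linearizing softmax appears in Giannou et al. (2023).

**Faster Training Iterations.** Song et al. (2024) reduce the dependence of an iteration on the width of over-parametrized networks. Günther et al. (2020) use multigrid across layers to obtain parallelism. We know of no earlier method that follows constant-step SGD on all layers with total work per step subpolynomial in depth, and of no earlier lower bound of the form in Theorem 4.1.

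**Series Expansions.** Our summaries are discrete analogues of Chen–Fliess expansions (Fliess, 1981). Their state is the iterated-sums signature of Diehl et al. (2020). Hanson and Raginsky (2024) apply Chen–Fliess series along the depth of a neural ODE, whereas we expand along training time. The neural tangent hierarchy (Huang and Yau, 2020) is another truncated expansion of training, controlled by large width. Ferrucci et al. (2026) study the balance between signature degree and number of subintervals when storing a path. Passing truncated expansions up and down a tree follows the fast multipole method (Greengard and Rokhlin, 1987). Our addition is a tree of *trainable* summaries, with an error analysis that requires no stability of the dynamics across rounds.

**Lower-Bound Methods.** Counting what a time window reads from its past follows the information-transfer method (Pătraşcu and Demaine, 2006). Applying Borsuk–Ulam to continuous encodings follows DeVore et al. (1989). Our addition is the family of locks operated by SGD.

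## C Proofs of Main Text

### C.1 Proof of Theorem 3.1

**Parameters.** Set

$$\kappa=(200dM)^3,\qquad n=\Big\lceil\sqrt{8\log(N/\varepsilon)/\log\kappa}\Big\rceil,\qquad\Lambda=\kappa^n,\qquad A=\Lambda^2,\qquad B=\kappa\Lambda .$$

The hypothesis $\Gamma^C\le N$ gives $dM\le\Gamma$, so $B=\Gamma^{O(1)}$. For large $C$ we therefore have $B^4\le N$ and $n\ge3$. Let $H\ge1$ be the largest integer with $B^{2H+2}\le N$, and put

$$r_h=B^{-h},\qquad\rho_h=r_h/\Lambda,\qquad\tau_h=A^{H-h},\qquad\delta=N\Lambda^{-n}.$$

We have $\Lambda^n\ge(N/\varepsilon)^8$, and in particular $2H\le n$. Consequently,

$$\delta\le\varepsilon N^{-7},\qquad\kappa/\sqrt N\le\rho_H,\qquad\lceil N/A^H\rceil\le\kappa^{2H}B^4\le B^5. \tag{2}$$

**Modules.** A *signal* is a pair $u=(o,q)\in\mathbb C^{2d}$. A *module* has a state $\theta$ in a finite-dimensional normed space, a polynomial output $f(\theta;o)\in\mathbb C^d$, and a polynomial update $\theta\mapsto\theta\cdot u$. We require:

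- **(M1)** $f(\theta;\cdot)$ has no constant term and no quadratic term;
- **(M2)** $\theta\cdot(o,q)=\theta$ whenever $o=0$ or $q=0$.

We write $\partial f$ for the Jacobian in $o$, and call $\partial f(\theta;0)$ the *linear part*. For a sequence of signals $v=(u_1,\dots,u_t)$, let $\theta\cdot v$ be the result of the successive updates. Its *energy* is $\mathcal E(v)=\sum_j|u_j|^2$.

We use three kinds of module.

*Layers.* The state is a matrix $W$ with the operator norm. The output is $\sigma_n(Wo)$, and the update is $W-(\sigma_n'(Wo)\odot q)o^\top$.

*Chains.* A chain of modules $1,\dots,m$ has the tuple of their states as its state, with the maximum norm. Given $(o,q)$, it computes

$$o_0=o,\qquad o_j=f_j(\theta_j;o_{j-1}),\qquad q_m=q,\qquad q_{j-1}=\partial f_j(\theta_j;o_{j-1})^\top q_j .$$

Its output is $o_m$, and its update passes the signal $(o_{j-1},q_j)$ to member $j$. Both (M1) and (M2) are preserved.

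*Summaries.* A *letter* is an exponent vector $\alpha$ for which the monomial $u^\alpha$ involves both $o$ and $q$. For a word $w=\alpha_1\cdots\alpha_j$, let $\deg w$ be its total degree, and put

$$\mathrm{sig}_w(v)=\sum_{t_1<\dots<t_j}u_{t_1}^{\alpha_1}\cdots u_{t_j}^{\alpha_j},\qquad\mathrm{sig}_\varnothing(v)=1 .$$

Fix a chain and a state $\theta$. There are coefficients, independent of the length of $v$, such that

$$f(\theta\cdot v;o)=\sum_{w,\beta}T_{w,\beta}\,\mathrm{sig}_w(v)\,o^\beta,\qquad\theta\cdot v=\sum_wE_w\,\mathrm{sig}_w(v). \tag{3}$$

Indeed, to find the coefficient of a monomial, set to zero every signal absent from it. By (M2), those signals can then be deleted. The same property excludes monomials involving only one half of a signal.

The *summary* of the chain at $\theta$ has state $c=(c_w)_{\deg w\le n}$. Its initial state is the signature of the empty sequence. Its update, output and *decoder* are

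$$(c\cdot u)_\varnothing=c_\varnothing,\qquad(c\cdot u)_{w\alpha}=c_{w\alpha}+c_wu^\alpha,$$

$$\widehat f(c;o)=\sum_{\deg w+|\beta|\le n}T_{w,\beta}\,c_w\,o^\beta,\qquad\mathrm{Dec}(c)=\sum_{\deg w\le n}E_wc_w .$$

Here $|\beta|$ is the degree of $o^\beta$. A summary is a module, and its update takes $\mathrm{sig}(v)$ to $\mathrm{sig}(v,u)$.

Letters have degree at least two. Hence the pairs $(w,\beta)$ of total degree at most $k$ correspond to distinct monomials in $\lfloor k/2\rfloor$ signals and $o$. There are at most $\binom{2dk+k}{k}\le(9d)^k$ of them, and $(9d)^n\le\Lambda$.

To *build* a summary, run the chain on $\lfloor n/2\rfloor$ symbolic signals and a symbolic $o$, discarding monomials of degree above $n$. For a chain of at most $A$ layers or summaries, building, decoding, evaluating, differentiating and updating each take $\Lambda^{O(1)}$ additions and multiplications.

**Three Estimates.** Call a module *$h$-tame* at $\theta$ if, for all complex $v,o$ with $\mathcal E(v)+|o|^2\le\rho_h^2$,

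$$\|\theta\cdot v\|\le12M,\qquad\|\partial f(\theta\cdot v;o)-\partial f(\theta;0)\|\le\kappa\,\frac{\mathcal E(v)+|o|^2}{r_h^2}.$$

**Lemma C.1** (Layers). *A layer with $\|W\|\le M$ is $0$-tame.*

*Proof.* While the state has norm at most $2M$, (1) shows that a signal moves it by at most $2|o||q|\le|u|^2$. The total movement is thus at most $\mathcal E(v)\le1$, and the norm bound persists. By (1), the Jacobian differs from $W$ by at most $48M^3|o|^2+\mathcal E(v)$. $\square$

**Lemma C.2** (Chains). *Consider a chain of at most $A$ modules that are $(h-1)$-tame at their current states. Suppose the consecutive products of their linear parts have norm at most $2M$. If $\mathcal E(v)+|o|^2\le r_h^2$, then*

$$\|\theta\cdot v\|\le12M,\qquad\|\partial f(\theta\cdot v;o)\|\le4M .$$

*Moreover, each signal $u$ of $v$ gives each member a signal of norm at most $4M|u|$.*

*Proof.* Induct on the length of $v$, so that each member has received energy at most $16M^2\mathcal E(v)$. Let $o$ range over the ball $|o|^2\le r_h^2-\mathcal E(v)$, and induct along the chain.

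Suppose the first $j$ members receive inputs of norm at most $4M|o|$. Tameness applies, since $16M^2r_h^2\le\rho_{h-1}^2$. Their Jacobians differ from their linear parts by a total of at most

$$16M^2\kappa A/B^2=16M^2/\kappa\le1/(4M).$$

Lemma A.1 bounds the consecutive products of these Jacobians by $4M$. Integrating from $0$ to $o$ bounds the next input by $4M|o|$. The same products bound every backward vector by $4M|q|$. This completes both inductions. The state bound follows from tameness of the members. $\square$

**Lemma C.3** (Summaries). *Take the summary of a chain as in Lemma C.2, with norm $\|c\|=\max_w|c_w|/\rho_h^{\deg w}$. Suppose $\mathcal E(v)\le\rho_h^2$ and $\|c-\mathrm{sig}(v)\|\le e$, where $\Lambda^{1-n}\le e\le1$. Then:*

1. *the linear map $c'\mapsto c'\cdot v$ has norm at most $3$;*
2. *the summary is $h$-tame at $c$;*
3. *for $|o|\le\rho_h$, each of the following is at most $25Me$:*

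$$\|\mathrm{Dec}(c)-\theta\cdot v\|,\qquad\|\partial\widehat f(c;o)-\partial f(\theta\cdot v;o)\|,\qquad|\widehat f(c;o)-f(\theta\cdot v;o)| .$$

*Proof.* Write $r=r_h$ and $\rho=\rho_h$. Letters have degree at least two, so $\|c'\cdot u-c'\|\le\|c'\||u|^2/\rho^2$ for $|u|\le\rho$. Part 1 follows from $\prod_t(1+|u_t|^2/\rho^2)\le3$.

A monomial of degree $k$ involves at most $k$ scalar variables. The polydisc of radius $r/\sqrt k$ in those variables lies in the ball of Lemma C.2. For coefficients of total degree $k$, Cauchy's estimate gives

$$|T_{w,\beta}|\le4Mr(\sqrt k/r)^k,\qquad\|E_w\|\le12M(\sqrt k/r)^k .$$

Let $a_k=(18d\sqrt k/\Lambda)^k$ and $a_0=1$. For $k<n$ we have $a_{k+1}/a_k\le30d\sqrt n/\Lambda\le1/2$. There are at most $(9d)^k$ coefficients of degree $k$, and $k\le2^k$. Therefore

$$\sum_{\deg w\le n}\|E_w\|\rho^{\deg w}\le24M,\qquad\mu:=\sum_{k=3}^n\ \sum_{\deg w+|\beta|=k}k|T_{w,\beta}|\rho^{k-1}\le8M\Lambda a_3\le\frac{\kappa}{12\Lambda^2}. \tag{4}$$

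For part 2, note that $\|c\|\le4$. If $\mathcal E(v')+|o|^2\le\rho^2$, then $\|c\cdot v'\|\le12$ and $\|c\cdot v'-c\|\le12\mathcal E(v')/\rho^2$. Consider $\partial\widehat f(c\cdot v';o)-\partial\widehat f(c;0)$. The terms with $|\beta|=1$ and $w=\varnothing$ cancel. The other terms with $|\beta|=1$ contribute at most $12\mu\mathcal E(v')/\rho^2$. By (M1), all remaining terms have $|\beta|\ge3$, and they contribute at most $12\mu|o|^2/\rho^2$. Now apply (4).

For part 3, first take $c=\mathrm{sig}(v)$. By Lemma C.2, the function $\zeta\mapsto\partial f(\theta\cdot\zeta v;\zeta o)$ is bounded by $4M$ on $|\zeta|\le\Lambda/2$. By (3), its Taylor terms of degree below $n$ sum to $\partial\widehat f(c;o)$ at $\zeta=1$. Lemma A.2 bounds the error by $8M(2/\Lambda)^n\le\Lambda^{1-n}$. Applying the same argument to $\zeta\mapsto\theta\cdot\zeta v$ on $|\zeta|\le\Lambda$ bounds the decoder error by $24M\Lambda^{-n-1}\le\Lambda^{1-n}$.

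By (4), changing $c$ by $e$ changes the decoder by at most $24Me$ and the Jacobian by at most $(4M+\mu)e$. Integrating the Jacobian error from $0$ to $o$ bounds the output error. $\square$

We now prove the theorem in six steps.

**Step 1: The Algorithm and Its Cost.** For $0\le h\le H$, split the layers into consecutive intervals of length $A^h$, with the last possibly shorter. These are the *nodes* of level $h$. A level-$0$ node stores a layer. Every higher node stores a summary of the chain of its children. To *flush* a node, overwrite its children's states with its decoded state.

- In phase $0$, build the summaries from level $1$ upward.
- In round $l$, evaluate the chain of all level-$H$ nodes at $x_l$, and report its output $\widehat y_l$. Update that chain with the signal $(x_l,\eta(\widehat y_l-y_l))$.
- After round $l<L$, take the levels $h\ge1$ with $\tau_h\mid l$. Flush them from the highest down. Then rebuild them from the lowest up, resetting their states.
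- In phase $L+1$, flush all levels from the highest down and output the layers.

By (2), level $h$ has at most $\tau_hB^5$ nodes. It is refreshed at most $l/\tau_h$ times in the first $l$ rounds. These rounds therefore take $lHB^5\Lambda^{O(1)}=l\,\Gamma^{O(1)}$ operations. The first and last phases take $N\Gamma^{O(1)}$. The sequence of operations does not depend on the data.

**Step 2: Virtual States.** Most nodes are not touched in a given round. For the analysis, we give every node a *virtual* state and signal, working from the top down. At level $H$ these are the actual state and signal.

Suppose a node was last built at chain state $\theta$ and has since received virtual signals $v$. The virtual states of its children are the components of $\theta\cdot v$. Their virtual signals are the ones this chain passes to them. A flush replaces their virtual states by the decoded states, and we call this change a *jump*. When a node is flushed, its stored and virtual states agree, because it is at level $H$ or its parent has just been flushed.

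Let $\widehat W^l$ be the virtual states of the layers after round $l$ and the flushes that follow it. We prove the following in chronological order, as long as the rounds are stable:

> $(*)$ Every build so far has met the hypotheses of Lemma C.2, and every level-$H$ signal so far has had norm at most $\rho_H$.

**Step 3: Consequences of $(*)$.** Apply Lemma C.2 from the top down. A level-$h$ virtual signal has norm at most $(4M)^{H-h}\rho_H$. Between a build and the next flush, a level-$h$ node therefore receives energy at most

$$\tau_h(4M)^{2(H-h)}\rho_H^2\le\rho_h^2 .$$

Put $e_h=B^{2(H-h)}\Lambda^{1-n}$, so that $25Me_h\le\delta$ for $h\ge1$. We claim that the virtual state of a level-$h$ node is within $e_h$ of the signature of its virtual signals since its last build.

At level $H$ the two are equal. Suppose the claim holds at level $h\ge2$. A child undergoes at most $A$ jumps between its own build and flush. By Lemma C.3, each jump has size at most $25Me_h$, and later signals enlarge it by a factor of at most $3$. The child's error is thus at most $75MAe_h\le e_{h-1}$. This proves the claim.

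For every node of level $h\ge1$ that is not awaiting a rebuild, Lemma C.3 now gives:

- **(a)** The node is $h$-tame at its virtual state.
- **(b)** At the virtual states and for $|o|\le\rho_h$, its output and Jacobian are within $\delta$ of those of the chain of its children.
- **(c)** Flushing it causes a jump of size at most $\delta$.

**Step 4: Builds Preserve $(*)$.** Consider a build at level $h$ before a stable round. The current virtual weights have consecutive products of norm at most $M$. The children are tame by (a) or Lemma C.1.

We claim that the linear part of a node of level $j<h$ is within $B^{2j}\delta$ of the product of its virtual weights. At level $0$ they are equal. Given the claim at level $j-1$, the errors of a node's children sum to at most

$$AB^{2j-2}\delta\le N\delta\le1/(2M).$$

Lemma A.1 and (b) bound the node's error by $2M^2AB^{2j-2}\delta+\delta\le B^{2j}\delta$. This proves the claim.

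The displayed inequality also holds for $j=h$. Lemma A.1 then bounds the consecutive products of the children's linear parts by $2M$, as Lemma C.2 requires.

**Step 5: Stable Rounds Preserve $(*)$ and Are Accurate.** Let $W=\widehat W^{l-1}$, and let $o_i,q_i$ be the exact vectors for the stable triple $(W,x_l,y_l)$. Let $(\widetilde o_{i-1},\widetilde q_i)$ be the virtual signal of layer $i$, and put $\widetilde o_N=\widehat y_l$. A node covering layers $a+1,\dots,b$ has virtual signal $(\widetilde o_a,\widetilde q_b)$. Set $\delta'=N\delta\le\varepsilon N^{-6}$.

*Forward vectors.* We show by induction that

$$|\widetilde o_i-o_i|\le2MN\delta'. \tag{5}$$

For $a<i$, the induction hypothesis gives $|\widetilde o_a|\le2M/\sqrt N\le\rho_H$. The vector $\widetilde o_i$ is the output of the highest node ending at layer $i$. Descend through last children. By (b), each descent changes the output by at most $\delta$. By (1), so does replacing $\sigma_n$ by $\sigma$ at the layer. Hence

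$$|\widetilde o_i-\sigma(W_i\widetilde o_{i-1})|\le(H+1)\delta\le\delta'.$$

Thus $\widetilde o_i-o_i$ equals $\bar J_i(\widetilde o_{i-1}-o_{i-1})$ up to an error $\delta'$, where $\bar J_i$ is the average of $J_i$ over the segment between the two inputs. By (1), $J_i$ is $6M^2$-Lipschitz there. So

$$\sum_{j\le i}\|\bar J_j-J_j(o_{j-1})\|\le12M^3N^2\delta'\le1/(2M).$$

Lemma A.1 bounds the consecutive products of the $\bar J_j$ by $2M$. Unrolling the recursion gives (5).

*Backward vectors.* We show by downward induction that

$$|\widetilde q_i-q_i|\le N^3\delta'. \tag{6}$$

At $i=N$ the error is at most $2MN\delta'$. Since $|q_i|\le2M^2/\sqrt N$, the induction hypothesis gives $|\widetilde q_b|\le1$ for $b\ge i$. The vector $\widetilde q_{i-1}$ is sent backward by the highest node starting at layer $i$. Descending through first children and using (b) and (1) gives

$$|\widetilde q_{i-1}-J_i(\widetilde o_{i-1})^\top\widetilde q_i|\le\delta'.$$

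Replacing $\widetilde o_{i-1}$ by $o_{i-1}$ raises this error to at most $13M^3N\delta'$. Unrolling with the exact Jacobians bounds the total error by $13M^4N^2\delta'\le N^3\delta'$. This proves (6).

By (5), (6) and (2), every level-$H$ signal has norm at most $\kappa/\sqrt N\le\rho_H$. So $(*)$ persists.

By (1), (5) and (6), each virtual layer update is within $3N^3\delta'$ of the exact update. By (c), the following flush adds at most $\delta$. The prediction error and the weight error of the round are therefore both at most $\varepsilon/2$. The algorithm outputs $\widehat W^L$ exactly.

**Step 6: Realization by One Attention Layer.** Store each number in the first coordinate of a token in $\mathbb R^2$, and define

$$G\big((a,a'),(b,b')\big)=(ab+b',\,a).$$

Place the tokens $(0,0)$ and $(0,1)$ in the prompt, together with the constants of the algorithm. Addition takes two applications of $G$:

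$$G((a,*),(0,1))=(1,a),\qquad G((b,*),(1,a))=(a+b,b).$$

Multiplication takes three:

$$G((b,*),(0,0))=(0,b),\qquad G((0,0),(0,b))=(b,0),\qquad G((a,*),(b,0))=(ab,a).$$

The mask retrieves the two operands of each application.

To compute $G$, embed the retrieved tokens as the columns $(a,0,b',-1)^\top$ and $(0,b,0,1)^\top$. Let the query be $\lambda$ times the first coordinate, the key the second coordinate, and the value $2/\lambda$ times the fourth. At the first column, attention returns $(2/\lambda)\tanh(\lambda ab/2)$. The skip connection supplies $b'$ and $a$.

As $\lambda\to0$, this layer converges to $G$ uniformly on compact sets. The program is finite and its input set is compact. For some $\lambda>0$, all reported predictions and weights are therefore within $\varepsilon/2$ of those of the algorithm. This proves Theorem 3.1. $\square$

### C.2 Proof of Corollary 3.1

Let $(W,x,y)$ be $M/2$-stable and $\|W'-W\|_{\max}\le N^{-3}$. We show that $(W',x,y)$ is $M$-stable.

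Lemma A.1 bounds the weight products by $M$. As long as they have norm at most $M/\sqrt N$, the activations of $W'$ satisfy the forward recursion of $W$ up to an error $N^{-3}$. The induction used for (5) then gives $|o_i'-o_i|\le MN^{-2}$, which preserves the norm bound. By (1), each Jacobian changes by at most $7M^3N^{-2}$. Lemma A.1 bounds the Jacobian products by $M$.

Now put $\epsilon_l=\|\widehat W^l-W^l\|_{\max}$. While $\epsilon_{l-1}\le N^{-3}$, round $l$ is stable, so $\epsilon_l\le\varepsilon+K\epsilon_{l-1}$. Induction gives $\epsilon_l\le\varepsilon\sum_{t<l}K^t\le N^{-3}$. The output error adds $\varepsilon$. $\square$

### C.3 Proof of Theorem 4.1

**Step 1: The Locks.** Put $D=d-5$, $m=D^k$ and $\ell=\lfloor N/((k+3)m)\rfloor\ge1$. Split the coordinates into $D+1$ *drive* coordinates, with basis $e_0,\dots,e_D$, and four *hidden* coordinates named even, odd, sink and out.

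Give each key $w\in[D]^k$ its own interval of layers, divided into *cells* $0,\dots,k+2$ of $\ell$ layers each. We define block-diagonal weights $W^*$.

*Drive blocks.* If layer $i$ lies in cell $j\in[k]$ of key $w$, set $R_{i-1}=I+e_{w_j}e_0^\top$. All other $R_i$ equal $I$, including $R_0$ and $R_N$. The drive block of $W_i^*$ is $R_iR_{i-1}^{-1}$. Consecutive products of these blocks have norm at most $3$, and their transposes fix $e_0$.

*Hidden blocks.* These are the $0/1$ adjacency matrices of a directed graph. Its vertices are pairs consisting of a hidden coordinate and a depth $i\in\{0,\dots,N\}$, and its edges increase the depth by one. Depth $i$ belongs to the cell of layer $i$. One path runs through all depths on the coordinate out. For each key we add:

- a path $P_j$ through cells $j$ and $j+1$, for $0\le j\le k$, on the coordinate even or odd according to the parity of $j$;
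- a path $Q_j$ through cell $j+1$ on the coordinate sink, for $1\le j\le k$;
- two edges into the first vertex of $Q_j$, from the vertices of $P_{j-1}$ and $P_j$ at the last depth of cell $j$;
- one edge from the last vertex of $P_k$ into the out path.

Each lock is thus a zigzag

$$P_0\to Q_1\leftarrow P_1\to Q_2\leftarrow\cdots\to Q_k\leftarrow P_k\to\text{out}.$$

Any two vertices are joined by at most one directed path. Consecutive products of hidden blocks are therefore $4\times4$ matrices with entries in $\{0,1\}$. So $W^*$ satisfies the hypothesis of Lemma A.5.

For $\xi=(\xi_w)$, obtain $W^0(\xi)$ from $W^*$ by placing weight $\xi_w$ on the connection from drive coordinate $0$ into the first vertex of $P_0$ in lock $w$.

**Step 2: The Probes.** Put $\zeta_0=c_0/(4k)$ and $z=\zeta_0\zeta/\sqrt N$, where $|\zeta|\le1$. The *probe* $(w,\zeta)$ consists of $2k+1$ samples:

$$x_1=ze_0,\qquad x_{2j}=ze_0,\qquad x_{2j+1}=ze_{w_j}\quad(1\le j\le k),\qquad y_t=x_t+ze_0 .$$

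Run exact SGD from $W^0(\xi)$. Let $Y_w(\xi,\zeta)$ be $\sqrt N$ times the out coordinate of the prediction in round $2k+1$. By Lemma A.5, $Y_w$ is holomorphic and bounded by $1$ for $\|\xi\|_1\le c_0/2$ and $|\zeta|\le1$. Let $a_w(\xi)$ be its coefficient of $\zeta^{4k+1}$. Then $|a_w|\le1$.

**Step 3: A Key Opens Only Its Own Lock.** We prove

$$\frac{\partial a_w}{\partial\xi_{w'}}(0)=\gamma\,\mathbf 1[w=w'],\qquad\gamma:=\Big(\frac{\eta\ell}N\Big)^{2k}\zeta_0^{4k+1}. \tag{7}$$

At $\xi=0$, all hidden activations and hidden backward vectors vanish. The weights stay block diagonal, the hidden blocks stay fixed, and the drive blocks move by $O(z^2)$. Write $g_i=\sigma'(W_io_{i-1})\odot q_i$. In round $t$, as $z\to0$,

$$o_i=R_ix_t+O(z^3),\qquad g_i=-\eta ze_0+O(z^3). \tag{8}$$

Differentiate the run in $\xi_{w'}$ at $\xi=0$. The diagonal blocks and the drive vectors have derivative zero. Indeed, every term coupling them to the perturbation is a product of two quantities that vanish at $\xi=0$.

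For a vertex $v$ at depth $i(v)$, let $c_v$ be the derivative of the weights from the drive coordinates into $v$. Let $b_v$ be the derivative of the weights from $v$ into the drive coordinates. Write $v'\preceq v$ if there is a directed path, possibly empty, from $v'$ to $v$. Since $\sigma'(0)=1$, the derivatives of the activation and backward value at $v$ are

$$h_v=\sum_{v'\preceq v}c_{v'}^\top o_{i(v')-1},\qquad p_v=\sum_{\substack{v'\succeq v\\ i(v')<N}}b_{v'}^\top g_{i(v')+1}+\eta\sum_{\substack{v'\succeq v\\ i(v')=N}}h_{v'} .$$

Vertices of depth $0$ contribute nothing to $h_v$. A round performs the simultaneous updates

$$b_v\leftarrow b_v-h_v\,g_{i(v)+1},\qquad c_v\leftarrow c_v-p_v\,o_{i(v)-1}. \tag{9}$$

Initially, the only nonzero vector is $c_v=e_0$ at the first vertex of $P_0$ in lock $w'$. By (9), a round can make $b$ nonzero only downstream of a nonzero $c$. While the depth-$N$ term vanishes, it can make $c$ nonzero only upstream of a nonzero $b$. Induction on the rounds shows that, in lock $w'$:

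- $b$ vanishes on $Q_j$ until the update of round $2j-1$;
- $c$ vanishes on $P_j\cup Q_j$, for $j\ge1$, until the update of round $2j$;
- $b$ vanishes on $P_j$ until the update of round $2j+1$.

Within this lock, only $P_k$ leads to depth $N$. So the depth-$N$ term does vanish in the first $2k$ rounds, and no $b_v$ or $c_v$ outside the lock changes in those rounds.

Let $h^{(j)}$ be the value of $h$ on $Q_{j+1}$ in round $2j+1$. For $j=k$, use the last out vertex instead. By (8), $h^{(0)}=z+O(z^3)$. For $1\le j\le k$, round $2j-1$ leaves

$$b_v=\eta z\,h^{(j-1)}\big(e_0+O(z^2)\big)$$

on the $\ell$ vertices of $Q_j$. Round $2j$ then leaves

$$c_v=\ell\eta^2z^3\,h^{(j-1)}\big(e_0+e_{w'_j}+O(z^2)\big)$$

on the $\ell$ vertices of $P_j$ in cell $j$, and zero on the rest of $P_j$. In round $2j+1$, these vectors are paired with $ze_{w_j}+O(z^3)$. Hence

$$h^{(j)}=\ell^2\eta^2z^4\,h^{(j-1)}\big(\mathbf 1[w_j=w'_j]+O(z^2)\big).$$

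Multiplying over $j$ proves (7). Since $\ell/N\ge1/(2(k+3)m)$ and $\eta\ge1/d$, we have $\gamma\ge d^{-O(k^2)}$.

**Step 4: A Faithful Simulator Reports $Y_w$.** Fix a window of $2k+1$ consecutive phases. Take real $\xi$ with $\|\xi\|_1\le c_0/2$. Supply $W^0(\xi)$, a real probe inside the window, and zero samples outside it. A zero sample leaves any weights unchanged.

For large $C'$, we have $NL\varepsilon\le\sqrt\varepsilon\le c_0/4$. Definition 2.4 and Lemma A.5 show, by induction on the rounds, that every round is $8$-stable and that

$$\widehat W^t=U(\widehat W^{t-1};x_t,y_t)+\Delta^t,\qquad\|\Delta^t\|_{\max}\le\varepsilon .$$

Replace every $\Delta^t$ by $s\Delta^t$. By Lemma A.5, the scaled out coordinate in the window's last round is holomorphic in $s$ and bounded by $1$ for $|s|\le c_0/(2\sqrt\varepsilon)$. By Lemma A.2, its values at $s=0$ and $s=1$ differ by at most $4\sqrt\varepsilon/c_0$.

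The prediction error adds $\sqrt N\varepsilon\le\sqrt\varepsilon$. Thus the simulator's scaled prediction is within $5\sqrt\varepsilon/c_0$ of $Y_w(\xi,\zeta)$.

**Step 5: Two Indistinguishable Networks.** Suppose the window costs less than $m$. List the coordinates it reads from tokens other than its own samples and its own generated tokens. The simulator is online, so this list is a continuous function of $\xi$ alone.

Put $\nu=\gamma c_0^2/(16m^2)$. Lemma A.4 gives $\xi$ with $\|\xi\|_\infty=\nu$ for which $\xi$ and $-\xi$ produce the same list. The simulator then makes the same predictions for $\pm\xi$ under every probe.

Choose $w$ with $|\xi_w|=\nu$. By Step 4, the function $\frac12(Y_w(\xi,\cdot)-Y_w(-\xi,\cdot))$ has modulus at most $5\sqrt\varepsilon/c_0$ on $(-1,1)$. Lemma A.3 gives

$$\tfrac12|a_w(\xi)-a_w(-\xi)|\le2^{4k+1}\big(5\sqrt\varepsilon/c_0\big)^{1/3}. \tag{10}$$

On the other hand, $s\mapsto\frac12(a_w(s\xi)-a_w(-s\xi))$ is bounded by $1$ for $|s|\le c_0/(2m\nu)$. By (7), its derivative at zero is $\gamma\xi_w$. Lemma A.2 gives

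$$\tfrac12|a_w(\xi)-a_w(-\xi)|\ge\gamma\nu-8m^2\nu^2/c_0^2=\gamma\nu/2\ge d^{-O(k^2)} .$$

This contradicts (10) when $\varepsilon\le d^{-C'k^2}$ and $C'$ is large. $\square$

### C.4 Proof of Corollary 4.1

Split the rounds into disjoint windows. For every $k$ allowed in Theorem 4.1, we obtain $\mathrm{Cost}\ge(d-5)^k/(4k+2)$.

For part 1, the bound $N\le1/\varepsilon$ gives $\log\Gamma=\Theta(\sqrt{\log d\,\log(1/\varepsilon)})$. Theorem 3.1 and $L\ge N$ give the upper bound. For the lower bound, take

$$k=\Big\lfloor\sqrt{\log(1/\varepsilon)/(C'\log d)}\Big\rfloor .$$

The inequalities $\Gamma^C\le N\le1/\varepsilon$ imply $\log(1/\varepsilon)\ge C^2\log d$. So $k$ exceeds any prescribed constant once $C$ is large. Also $(k+3)(d-5)^k\le d^{2k}\le\Gamma^2\le N$, so this $k$ is allowed. Since $d-5\ge d^{1/3}$, we get $\mathrm{Cost}\ge d^{k/6}$.

For part 2, take the largest $k$ with $(k+3)(d-5)^k\le N$. Then $1\le k=O(\log N/\log d)$, so $k^2\log d=O(\log^2N)$ and this $k$ is allowed. Maximality gives $(d-5)^k>N/(d(k+4))$. $\square$

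### C.5 Proof of Proposition 4.1

Let $\xi\in\mathbb R^{N-1}$ satisfy $\|\xi\|_\infty=1/(2N)$, and put $\xi_0=0$. Padding with zeros if $d>4$, take

$$W_i=\begin{pmatrix}1&0&0&0\\0&1&0&0\\-i/N&1&0&0\\0&0&\xi_{i-1}&1\end{pmatrix},\qquad x=\frac{(1,s,0,1)^\top}{2\sqrt N},\qquad s\in[0,1].$$

The fourth output is $(1+g_\xi(s))/(2\sqrt N)$, where $g_\xi(s)=\sum_{i=1}^{N-1}\xi_i(s-i/N)_+$. Supply $(x,0)$ in the chosen round and zero samples elsewhere.

Let the $D_i$ be any diagonal matrices with entries in $[0,1]$. A consecutive product of the $D_iW_i$ has at most eight nonzero entries, each of modulus at most $1$. Its norm is thus at most $3$.

Before the chosen round, each faithful layer drifts by at most $L\varepsilon$. By induction and Lemma A.1, all rounds through the chosen one are $6$-stable. In that round, the drift adds an error of at most $6L\varepsilon/\sqrt N$ per layer, and each error is amplified by at most $3$. The reported prediction is therefore within $19\sqrt NL\varepsilon$ of $F(W;x)$.

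Suppose the phase reads at most $N-2$ numbers. As in Step 5 of Appendix C.3, some pair $\pm\xi$ gives the same prediction for every $s$. Then $|g_\xi|\le38NL\varepsilon$ on $[0,1]$. But

$$\xi_i=N\Big(g_\xi\big(\tfrac{i+1}N\big)-2g_\xi\big(\tfrac iN\big)+g_\xi\big(\tfrac{i-1}N\big)\Big),$$

so $\|\xi\|_\infty\le152N^2L\varepsilon<1/(2N)$. This is a contradiction. $\square$
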